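\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newtheorem{prop}{Proposition}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\title{Equilibrium Propagation for Rough Energies:\\
The Gradient Formula Without the Implicit Function Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the gradient formula of Equilibrium Propagation for energies that are merely
lower semicontinuous in the state, on an arbitrary closed state space.
The theorem of Scellier and Bengio requires a smooth energy with a positive definite Hessian.
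Its later extensions require smoothness together with a regular solution set, or else a tame
(for example semialgebraic) model.
We replace these hypotheses with a feature of the architecture: the output units have biases.
The objective function is then differentiable, and the formula holds, for almost every parameter,
at all local minima and for all smooth costs simultaneously.
We also treat individual parameters.
If the free fixed point responds at most linearly to a change of the parameter,
the algorithm computes the gradient whenever the gradient exists,
and otherwise its limit points are Michel--Penot subgradients.
This statement contains the original theorem.
If the response is Lipschitz, a nudge of finite size $\beta$ gives a Goldstein subgradient up to an error $O(\beta)$.
If the fixed point jumps, averaging over Gaussian parameter noise leaves an error $O(\beta)$,
with an explicit constant that does not depend on the energy, the temperature or the number of hidden units.
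Examples show that neither the output biases nor the linear response can be dropped,
and that the averaged error bound has the optimal order in $\beta$.
\end{abstract}

\section{Introduction}

Equilibrium Propagation \citep{SB17} trains an energy-based model by comparing two of its equilibria.
One minimizes the energy $E$. The other minimizes $E+\beta C$, where $C$ is the cost and $\beta$ is small.
The main theorem of Scellier and Bengio says that a difference quotient formed from these two states
tends to the gradient of the objective function as $\beta\to0$.
Its proof rests on the implicit function theorem, so the equilibrium must be an interior, nondegenerate minimum of a smooth function.
Clipped units, ideal diodes, binary spins and flat valleys all violate this hypothesis.

The hypothesis has since been weakened, mostly in work on bilevel optimization.
\citet{Kwon24} allow constraints and multiple minimizers, for twice differentiable energies with Lipschitz solution sets and strict complementarity.
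\citet{Paulus24} assume a twice differentiable energy and a differentiable equilibrium.
\citet{Yang26}, building on \citet{Schechtman24}, treat continuously differentiable energies that are definable in an o-minimal structure.
They also show that the update can miss the gradient even where the objective function is smooth.
All these results restrict the way in which the energy depends on the state.
We show that, when the outputs have biases, lower semicontinuity is enough.

In section \ref{sec:hopfield}, we explain the mechanism on the clipped Hopfield model.
To first order, a nudge is a shift of the output biases.
The second phase therefore probes the minimal value of the energy as a function of the parameters.
This function is concave up to a quadratic term, however irregular the energy landscape is.

In section \ref{sec:framework}, we state the general results.
Theorem \ref{thm:ae} is the gradient formula for almost every parameter.
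Theorem \ref{thm:pointwise} applies at individual parameters, including kinks, and Proposition \ref{prop:finite} applies to a finite nudge.
The proofs are in Appendices \ref{app:proof} and \ref{app:finite}.
Appendix \ref{app:stochastic} contains the stochastic version (Theorem \ref{thm:stochastic}), which accounts for jumps of the equilibrium
and holds uniformly down to zero temperature.

In section \ref{sec:related}, we compare these results with earlier ones and identify the ideas that we borrow.
Finally, the examples of section \ref{sec:examples} show which hypotheses are needed.

\section{The Clipped Hopfield Model: Nudging as a Shift of the Biases}
\label{sec:hopfield}

\subsection{A Hopfield Energy on the Cube}

The simulations of \citet{SB17} use the hard sigmoid and clip each unit to $[0,1]$, where that activation is the identity.
The state $s=(h,y)$, made of hidden and output units, thus lives in the cube $[0,1]^n$. Up to a constant, its energy is
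\begin{equation}
\label{eq:hopfield}
E=\frac12\norm{s}^2-\frac12\, s\cdot Ws-s\cdot W_{\rm in}\mathrm x-b_h\cdot h-b\cdot y ,
\end{equation}
where $\mathrm x$ is the input, $W$ is symmetric, and $b_h$ and $b$ are the hidden and output biases.
The cost is $C=\frac12\norm{y-\mathrm y}^2$, where $\mathrm y$ is the target.
At a minimum with a saturated unit, $\frac{\partial E}{\partial s}$ need not vanish.
The minimum has a kink, as a function of the parameters, when a unit enters or leaves saturation.
If $I-W$ is not positive definite, it may also jump.

\subsection{Free Phase, Nudged Phase and Minimal Energy}

Let $y^0$ be the output at the free fixed point and let $c=y^0-\mathrm y$. Then
\begin{equation}
\beta C=\text{constant}+\beta\, c\cdot y+\frac\beta2\norm{y-y^0}^2 .
\end{equation}
Apart from the last term, adding $\beta C$ to Eq.~\ref{eq:hopfield} amounts to replacing $b$ by $b-\beta c$.

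Let $G(\theta)$ denote the minimal energy when the parameters are $\theta$.
Where $G$ is differentiable, its derivatives in $W_{ij}$ and in $b$ are $-s_i^0s_j^0$ and $-y^0$.
So the learning rule measures how $\frac{\partial G}{\partial W}$ changes with $b$,
while the gradient of the objective function measures how $\frac{\partial G}{\partial b}$ changes with $W$.
Now $G$ is a minimum of affine functions of $\theta$, hence concave,
and by Alexandrov's theorem it has a symmetric second derivative almost everywhere.

This outline makes no use of the shape of the cube or of the term $\frac12\norm s^2$.
We now turn it into a theorem in which both are arbitrary.

\section{A Framework for Rough Energy Based Models}
\label{sec:framework}

\subsection{Training Objective}

We fix a data point and omit it from the notation.
The state $s$ ranges over a closed set $S\subset\R^n$, which may be finite.
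The parameter is $\theta=(w,b)\in\R^d$, where $b\in\R^m$ holds the output biases and $w$ holds everything else.
The energy function and the cost function are
\begin{equation}
\label{eq:model}
E(\theta,s)=E_0(w,s)-b\cdot y(s),\qquad C(\theta,s)=\ell(\theta,y(s)).
\end{equation}
Two assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] The output map $y:S\to\R^m$ is continuous, and $\ell:\R^d\times\R^m\to\R$ is continuously differentiable.
\item[(A2)] The function $E_0$ is real-valued, lower semicontinuous in $s$ and differentiable in $w$.
On bounded sets of $(w,s)$, the derivative $\frac{\partial E_0}{\partial w}$ is bounded, and it is Lipschitz in $w$ uniformly in $s$.
\end{enumerate}

A \emph{basin} is a nonempty compact set $U\subset S$. It represents the states that the network can reach while it relaxes.
To study a local minimum, one takes a small neighborhood of it in $S$.
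To study global minima on a compact state space, one takes $U=S$.
The free fixed point and the objective function are
\begin{equation}
s^0_\theta\in\underset{s\in U}{\arg\min}\;E(\theta,s),\qquad J(\theta):=C\left(\theta,s_\theta^0\right).
\end{equation}
Minimizers exist by lower semicontinuity. Ties are broken arbitrarily.

\subsection{Total Energy Function}

As in \citet{SB17}, the total energy is $F(\theta,\beta,s):=E(\theta,s)+\beta\,C(\theta,s)$.
For $\beta\neq0$ of either sign, the nudged fixed point $s_\theta^\beta$ is any minimizer of $F(\theta,\beta,\cdot)$ on $U$.
The algorithm moves $\theta$ against the vector
\begin{equation}
\label{eq:estimate}
g_\beta(\theta):=\frac1\beta\left(\frac{\partial F}{\partial\theta}\left(\theta,\beta,s_\theta^\beta\right)
-\frac{\partial F}{\partial\theta}\left(\theta,0,s_\theta^0\right)\right).
\end{equation}

\subsection{The Gradient Formula}

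\begin{theo}[Deterministic version]
\label{thm:ae}
There is a set $N\subset\R^d$ of Lebesgue measure zero, depending only on $E$, with the following property.
Let $\theta\notin N$, let $s^*$ be any local minimum of $E(\theta,\cdot)$ on $S$, strict or not,
and let $U$ be any sufficiently small compact neighborhood of $s^*$ in $S$.
Then, for every cost $\ell$ and every way of breaking ties, $J$ is differentiable at $\theta$ and
\begin{equation}
\label{eq:formula}
\frac{\partial J}{\partial\theta}(\theta)=\lim_{\beta\to0}g_\beta(\theta).
\end{equation}
If instead a basin $U$ is fixed in advance, the same conclusion holds outside a null set depending only on $E$ and $U$.
\end{theo}

The differentiability of $J$ is part of the conclusion. The state itself need not be unique or continuous at $\theta$.

We deduce Theorem \ref{thm:ae} from a statement about a single parameter. Let
\begin{equation}
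p(\theta):=\frac{\partial E}{\partial\theta}\left(\theta,s_\theta^0\right)
\end{equation}
be the quantity recorded at the end of the free phase.
We say that the free fixed point is \emph{calm} at $\theta$ if there are $K,r>0$ such that
\begin{equation}
\label{eq:calm}
\norm{p(\theta+k)-p(\theta)}\le K\norm k\qquad\text{whenever }\norm k\le r .
\end{equation}
This condition compares nearby parameters with $\theta$ only, and it allows jumps that accumulate at $\theta$.
The directional derivative and the subdifferential of \citet{MP92} are
\begin{align}
J^\diamond(\theta;u)&:=\sup_{z\in\R^d}\ \limsup_{\lambda\downarrow0}\frac{J(\theta+\lambda z+\lambda u)-J(\theta+\lambda z)}{\lambda},
\label{eq:mp}\\
\partial^\diamond J(\theta)&:=\left\{g\in\R^d: g\cdot u\le J^\diamond(\theta;u)\text{ for all }u\in\R^d\right\}.
\end{align}

\begin{theo}[Pointwise version]
\label{thm:pointwise}
Fix a basin, and suppose that the free fixed point is calm at $\theta$.
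Then $g_\beta(\theta)$ stays bounded as $\beta\to0$, and all its limit points belong to $\partial^\diamond J(\theta)$. In particular:
\begin{enumerate}
\item if $J$ is differentiable at $\theta$, even in the sense of G\^ateaux, then Eq.~\ref{eq:formula} holds;
\item if $J$ is Lipschitz near $\theta$, then every limit point is a Clarke subgradient of $J$ at $\theta$.
\end{enumerate}
The conclusions remain true if $s_\theta^\beta$ minimizes $F(\theta,\beta,\cdot)$ on $U$ only up to an error $o(\beta^2)$.
\end{theo}

Both theorems are proved in Appendix \ref{app:proof}.

Theorem \ref{thm:pointwise} contains Theorem 1 of \citet{SB17}, also for models without biases.
Suppose that the energy and the cost are twice continuously differentiable, and that $s^*$ is a critical point with positive definite Hessian.
Take $y(s)=s$ and introduce an auxiliary bias, to be evaluated at $b=0$.
Let $U$ be a small ball around $s^*$.
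For nearby parameters and small $b$ and $\beta$, the minimizer on $U$ is the branch given by the implicit function theorem.
Hence the fixed point is calm and $J$ is differentiable, and the $w$-components of Eq.~\ref{eq:formula} are the original formula.

\subsection{Finite Nudging}

For a Lipschitz function $J$, let $\partial J$ be the subdifferential of \citet{Clarke83}.
Following \citet{Goldstein77}, let $\partial_\delta J(\theta)$ be the convex hull of the union of the sets $\partial J(\theta')$ with $\norm{\theta'-\theta}\le\delta$.

\begin{prop}
\label{prop:finite}
Fix a basin. Suppose that $p$ is Lipschitz on an open set $\Omega$ and that $\ell$ is twice continuously differentiable.
For every compact $Q\subset\Omega$ there are $A,\beta_0>0$ such that, however ties are broken,
\begin{equation}
\operatorname{dist}\left(g_\beta(\theta),\,\partial_{A\abs\beta}J(\theta)\right)\le A\abs\beta
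\qquad\text{for all }\theta\in Q\text{ and }0<\abs\beta\le\beta_0 .
\end{equation}
Consequently, if $\theta_j\to\theta\in\Omega$ and $\beta_j\to0$, every limit point of $g_{\beta_j}(\theta_j)$ lies in $\partial J(\theta)$.
\end{prop}

The proof is in Appendix \ref{app:finite}.
For the model of Eq.~\ref{eq:hopfield} with $I-W$ positive definite, strong convexity makes the minimizer locally Lipschitz in $\theta$.
Theorem \ref{thm:pointwise} and Proposition \ref{prop:finite} then apply at every such parameter.

Where the fixed point jumps, the pointwise gradient misses part of the variation of $J$.
For a network of binary spins with a cost $\ell(y)$, it is zero almost everywhere.
Equilibrium Propagation nevertheless recovers the contribution of the jumps on average.
Appendix \ref{app:stochastic} shows that, under Gaussian parameter noise of standard deviation $\sigma$,
the mean of $g_\beta$ is within $O(\abs\beta/\sigma^2)$ of the gradient of the mean cost.

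\section{Related Work}
\label{sec:related}

The vector $g_\beta$ appears under several names in the literature.
Table \ref{table:comparison} lists the closest results on its limit.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{2.7cm}|p{5.3cm}|p{3.4cm}|}
\hline
 & Energy in the state & Main further hypotheses & Limit of the update\\
\hline
\citet{SB17} & $C^2$ & positive definite Hessian & gradient\\
\citet{Kwon24} & $C^2$ & Lipschitz solution sets, independent constraints, strict complementarity & gradient\\
\citet{Paulus24} & $C^2$ & linear term in the energy, linearized cost, differentiable minimizer & gradient\\
\citet{Yang26} & $C^1$, definable & convex state space, error bound & conservative field\\
\hline
Theorem \ref{thm:ae} & semicontinuous & output biases & gradient, for a.e.\ $\theta$\\
Theorem \ref{thm:pointwise} & semicontinuous & output biases, calmness at $\theta$ & Michel--Penot subgradient\\
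\hline
\end{tabular}
\caption{Hypotheses under which the limit of the two-phase update has been identified.}
\label{table:comparison}
\end{table}

\subsection{Link to Variants of Equilibrium Propagation}

For smooth nondegenerate equilibria, the error of order $\beta$ can be reduced by symmetric nudging \citep{Laborieux21}
or by higher-order differences \citep{Zucchet22}.
For holomorphic networks it can be removed with complex nudges \citep{Laborieux22}.
These refinements need more regularity than the original theorem.

It is also known that $g_\beta$ is the gradient of a surrogate objective, namely the difference of the two minimal energies divided by $\beta$
\citep{Scellier23}. \citet{Litman25} treats the corresponding difference of free energies.
His zero-temperature identity needs no smoothness in the state, but his passage to the gradient of $J$ assumes a smooth branch of equilibria.
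That passage is the subject of our theorems.
It does not follow from the convergence of the surrogate to $J$, as section \ref{sec:nobias} shows.

\subsection{Link to Penalty Methods in Bilevel Optimization}

\citet[Theorem 3.1]{Kwon24} obtain the gradient formula under the hypotheses in Table \ref{table:comparison};
see also \citet{Chen24} for the Polyak--\L ojasiewicz case.
\citet{Schechtman24} shows that limits of gradients of a definable family agree with the gradient of the limit on a dense open set.
These results allow costs that are not functions of biased outputs, and in that respect Theorem \ref{thm:ae} does not contain them.
For models of the form of Eq.~\ref{eq:model}, it removes their hypotheses on the energy landscape.

At kinks, the closest work is that of \citet{Yang26}.
They prove that the limits of $g_\beta(\theta')$ as $(\theta',\beta)\to(\theta,0)$ generate a conservative field,
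as is the case for nonsmooth implicit differentiation \citep{Bolte21}.
They show that training can converge to a zero of this field that is not Clarke stationary, and they repair this by randomization.
Consider a model with compact state space that satisfies the hypotheses of their Theorem 3.3 as well as ours, with $\ell$ of class $C^2$.
Their Proposition 3.2 makes $p$ locally Lipschitz, so by Proposition \ref{prop:finite} their field is contained in $\partial J$.
The accumulation points in their Corollary 3.4 are then Clarke stationary, with no randomization.
Thus training the output biases rules out the failure that they found.

\subsection{Link to Differentiation by Perturbation}

The idea of realizing the second phase as a shift of a linear term in the energy is due to \citet{Domke10}.
It was developed by \citet{Vlastelica20} and \citet{Paulus24}.
The convergence theorem of the latter assumes that the whole state is differentiable in the parameter.
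Theorem \ref{thm:pointwise} asks for calmness and for differentiability of the scalar $J$ alone.

For finite state spaces, the direct loss minimization theorem \citep{McAllester10,Lorberbom19}
shows that an averaged two-phase update converges to the gradient of an averaged cost.
Random perturbations are also used to smooth minimizers by \citet{Berthet20}.
\citet{Yang26} bound the error of the averaged update through the uniform distance between the surrogate and $J$,
which tends to zero only if $J$ is continuous.
Theorem \ref{thm:stochastic} gives an explicit linear rate, for any compact basin and any temperature, with no continuity assumption on $J$.

\subsection{Link to Convex Analysis and Statistical Mechanics}

That a generic linear perturbation makes a minimum well behaved is classical for smooth programs \citep{Spingarn79}
and known for semialgebraic ones \citep{Drusvyatskiy16}.
Lemma \ref{lem:taylor} below is the standard passage from a second-order expansion of a convex function
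to a first-order expansion of its subgradients \citep[Chapter 13]{RW98}.
In Appendix \ref{app:stochastic} we control thermal fluctuations by integrating over an external field,
a familiar device in spin glass theory \citep{GG98}.
The main new step is the comparison of four values of the minimal energy in the proof of Theorem \ref{thm:pointwise}.
It takes the place of the symmetry of cross-derivatives at points where these derivatives do not exist.

\section{Examples and Sharpness of the Results}
\label{sec:examples}

\subsection{A Kink in the State}

On $U=[0,1]^2\times[-1,1]$, consider the strongly convex model
\begin{equation}
E=\frac12\left(h_1^2+h_2^2+y^2\right)-\left(w+\frac y2\right)(h_1-h_2)-by,\qquad C=y .
\end{equation}
Near $\theta=0$, the units $h_1$ and $h_2$ settle to the positive and negative parts of $w+y/2$.
Hence $J=(2w+4b)/3$.
At $\theta=0$ the state is not differentiable and strict complementarity fails,
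so the first three rows of Table \ref{table:comparison} do not apply.
For $\frac{\partial J}{\partial w}$, implicit differentiation returns $0$ if both hidden units are treated as saturated, and $2$ if both are treated as free.
Equilibrium Propagation returns the correct value $2/3$, as Theorem \ref{thm:pointwise} guarantees.

\subsection{The Output Biases Are Needed}
\label{sec:nobias}

Without an output bias, the formula can fail at \emph{every} parameter,
even if the energy is strongly convex with Lipschitz gradient and $J$ is constant.
Let $\chi$ be a smooth odd function supported in $\{2/3<\abs t<4/3\}$, with $\chi(1)=1$. For $a\in\R^2$ put
\begin{equation}
\Psi(a):=\frac12\norm a^2+\kappa\sum_{j\ge1}4^{-j}\chi(2^ja_2)\sin(2^ja_1).
\end{equation}
The summands have disjoint supports and uniformly bounded second derivatives, and the series converges in $C^1$.
For small $\kappa>0$, the function $\Psi$ is therefore strongly convex with Lipschitz gradient, and so is its convex conjugate $\Psi^*$.

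Take $E(w,s)=\Psi^*(s)-ws_1$ and $C=s_2$. The minimizer of $F$ is $s_w^\beta=\nabla\Psi(w,-\beta)$.
Thus $s_w^0=(w,0)$ and $J\equiv0$, whereas
\begin{equation}
g_\beta(w)=\kappa\cos(2^jw)\qquad\text{for }\beta=\pm2^{-j}.
\end{equation}
Since $\cos2x=2\cos^2x-1$, there is no $w$ for which this sequence tends to $0$. Symmetric nudging fails in the same way.
If the term $-bs_2$ is added to the energy, Theorem \ref{thm:ae} applies, and the line $b=0$ lies in its exceptional set.

\subsection{Calmness Is Needed}

On $U=[-1/4,1/4]^2$, consider the polynomial model
\begin{equation}
E=\frac{h^4}4+\left(\frac12-h\right)y^2-wh-by,\qquad C=y .
\end{equation}
At $\theta=0$ the origin is the only minimizer.
As $(\theta,\beta)\to0$, the minimizers of $F$ therefore tend to the origin, and they satisfy $h^3=w+y^2$ and $(1-2h)y=b-\beta$.
It follows that $J(\theta)=b+o(\norm\theta)$, so $J$ is differentiable at $0$.
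But at $\theta=0$ the nudged hidden unit is $h\sim\abs\beta^{2/3}$, and the $w$-component $-h/\beta$ of $g_\beta(0)$ is unbounded.

\section{Discussion, Looking Ahead}

Our results concern minimization within a basin.
They do not say that a given dynamics finds the minimum, and on a rough landscape gradient descent may stop at a smaller local minimum inside the basin.
Theorem \ref{thm:pointwise} shows that an accuracy of $o(\beta^2)$ in the energy suffices for the nudged phase.
It would be useful to know which noisy dynamics achieve this in a reasonable time.

Theorems \ref{thm:ae} and \ref{thm:stochastic} extend to a finite training set by summation.
The subgradient statements hold for each example separately.
When several examples have a kink at the same parameter, a sum of subgradients need not be a subgradient of the sum.

Finally, Theorem \ref{thm:ae} gives no rate of convergence, and Theorem \ref{thm:stochastic} controls the mean of the update but not its variance.
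We leave these two questions open.

\appendix
\part*{Appendix}

\section{Proof of the Gradient Formula (Theorems \ref{thm:ae} and \ref{thm:pointwise})}
\label{app:proof}

Fix a basin $U$ and write
\begin{equation}
G(\theta):=\min_{s\in U}E(\theta,s),\qquad Y(\theta):=y\left(s^0_\theta\right),\qquad
P(\theta,s):=\frac{\partial E}{\partial\theta}(\theta,s)=\left(\frac{\partial E_0}{\partial w}(w,s),\,-y(s)\right).
\end{equation}
Note that $P$ does not depend on $b$, and that $-Y(\theta)$ is the $b$-component of $p(\theta)$.
We work in a ball of parameters large enough to contain all the points considered.
By (A1) and (A2), $P$ is bounded there for $s\in U$, and it is Lipschitz in $\theta$ with a constant $L$ independent of $s$.
Hence $G$ is Lipschitz on the ball, and $G-\frac L2\norm\theta^2$ is concave, being a minimum of concave functions.

We call $s\in U$ an \emph{$\eta$-minimizer at $\theta$} if $E(\theta,s)\le G(\theta)+\eta$. We begin with three lemmas.

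\begin{lem}
\label{lem:near}
If $s$ is an $\eta$-minimizer at $\theta$, then
\begin{equation}
\label{eq:upper}
G(\theta+k)\le G(\theta)+P(\theta,s)\cdot k+\frac L2\norm k^2+\eta .
\end{equation}
If moreover Eq.~\ref{eq:calm} holds at $\theta$, then, with $M:=K+L$,
\begin{align}
G(\theta+k)&\ge G(\theta)+p(\theta)\cdot k-\left(K+\frac L2\right)\norm k^2&&\text{for }\norm k\le r,\label{eq:lower}\\
\norm{P(\theta,s)-p(\theta)}&\le Mt+\frac\eta t&&\text{for }0<t\le r.\label{eq:stability}
\end{align}
\end{lem}

\begin{proof}
Eq.~\ref{eq:upper} follows from $G(\theta+k)\le E(\theta+k,s)$ and Taylor's inequality for $E(\cdot,s)$.
Apply it at $\theta+k$, to the exact minimizer $s^0_{\theta+k}$, with increment $-k$. This gives
\[
G(\theta+k)\ge G(\theta)+p(\theta+k)\cdot k-\frac L2\norm k^2 ,
\]
and Eq.~\ref{eq:lower} follows from Eq.~\ref{eq:calm}.
Eqs.~\ref{eq:upper} and \ref{eq:lower} together give $(p(\theta)-P(\theta,s))\cdot k\le M\norm k^2+\eta$.
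Maximizing over $\norm k=t$ yields Eq.~\ref{eq:stability}.
\end{proof}

\begin{lem}
\label{lem:integral}
Let $c\in\R^m$ and $v=(0,-c)\in\R^d$. For all $\theta$ and $\beta$,
\begin{equation}
G(\theta+\beta v)-G(\theta)=\beta\int_0^1c\cdot Y(\theta+t\beta v)\,dt ,
\end{equation}
and the integrand is monotone in $t$.
\end{lem}

\begin{proof}
The function $t\mapsto G(\theta+t\beta v)=\min_{s\in U}\left(E(\theta,s)+t\beta\,c\cdot y(s)\right)$ is finite and concave on $\R$,
and $\beta\,c\cdot Y(\theta+t\beta v)$ is a supergradient of it at $t$.
Any selection of supergradients of such a function is monotone and integrates to the function.
\end{proof}

We say that $G$ has a \emph{second-order expansion} at $\theta$ if there are a vector $\bar p$ and a symmetric matrix $H$ such that
\begin{equation}
\label{eq:expansion}
G(\theta+z)=G(\theta)+\bar p\cdot z+\frac12z\cdot Hz+o\left(\norm z^2\right).
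\end{equation}

\begin{lem}
\label{lem:taylor}
If $G$ has a second-order expansion at $\theta$, then $p$ is differentiable at $\theta$, however ties are broken.
\end{lem}

\begin{proof}
Comparing Eq.~\ref{eq:expansion} with Eq.~\ref{eq:upper} for $\eta=0$ shows that $p(\theta)=\bar p$.
Fix $\varepsilon\in(0,1)$. Apply Eq.~\ref{eq:upper} at $\theta+z$, with $\eta=0$ and $\norm k=\varepsilon\norm z$,
and expand both values of $G$ by Eq.~\ref{eq:expansion}. Uniformly in such $k$, we get
\[
\left(\bar p+Hz-p(\theta+z)\right)\cdot k\le\frac{L+\norm H}2\,\varepsilon^2\norm z^2+o\left(\norm z^2\right).
\]
Maximizing over $k$ and dividing by $\varepsilon\norm z^2$ gives
\[
\limsup_{z\to0}\frac{\norm{p(\theta+z)-\bar p-Hz}}{\norm z}\le\frac{L+\norm H}2\,\varepsilon .
\]
Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pointwise}]
Let $s^\beta\in U$ minimize $F(\theta,\beta,\cdot)$ up to an error $\eta_\beta=o(\beta^2)$. Put
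\[
y^0=Y(\theta),\quad y^\beta=y(s^\beta),\quad q_\beta=P(\theta,s^\beta),\quad
a=\frac{\partial\ell}{\partial\theta}(\theta,y^0),\quad c=\frac{\partial\ell}{\partial y}(\theta,y^0),\quad v=(0,-c).
\]
With this notation,
\begin{equation}
\label{eq:split}
g_\beta(\theta)=\frac{q_\beta-p(\theta)}\beta+\frac{\partial\ell}{\partial\theta}(\theta,y^\beta).
\end{equation}

{\bf Step 1: the update is bounded.}
Let $\Lambda>0$ be a Lipschitz constant of $\ell(\theta,\cdot)$ on $y(U)$, and let $D=\norm{q_\beta-p(\theta)}$.
Then $\norm{y^\beta-y^0}\le D$.
The inequality $F(\theta,\beta,s^\beta)\le F(\theta,\beta,s_\theta^0)+\eta_\beta$ shows that
$s^\beta$ is a $(\abs\beta\Lambda D+\eta_\beta)$-minimizer at $\theta$.
For small $\beta$ we may take $t=2\Lambda\abs\beta$ in Eq.~\ref{eq:stability}, which gives
\[
D\le2M\Lambda\abs\beta+\frac D2+\frac{\eta_\beta}{2\Lambda\abs\beta}.
\]
So $D=O(\beta)$. By Eq.~\ref{eq:split}, $g_\beta(\theta)$ is bounded, and the last term of that equation tends to $a$.

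{\bf Step 2: the nudged state nearly minimizes the energy at $\theta+\beta v$.}
Let $e(y):=\ell(\theta,y)-\ell(\theta,y^0)-c\cdot(y-y^0)$, so that $e(y)=o(\norm{y-y^0})$.
Up to a term that does not depend on $s$, the total energy $F(\theta,\beta,s)$ equals $E(\theta+\beta v,s)+\beta\,e(y(s))$.
Comparing $s^\beta$ with $s^0_{\theta+\beta v}$, we find
\[
E(\theta+\beta v,s^\beta)-G(\theta+\beta v)\le\eta_\beta+\beta\left(e(Y(\theta+\beta v))-e(y^\beta)\right).
\]
Both $Y(\theta+\beta v)$ and $y^\beta$ are within $O(\beta)$ of $y^0$, by calmness and by Step 1 respectively.
Hence $s^\beta$ is an $o(\beta^2)$-minimizer at $\theta+\beta v$. Moreover $P(\theta+\beta v,s^\beta)=q_\beta$.

{\bf Step 3: comparison of four values of $G$.}
Fix $u\in\R^d$ and $\varepsilon>0$, and put $k=-\beta\varepsilon u$.
Write Eq.~\ref{eq:upper} at $\theta+\beta v$ for the state $s^\beta$, and subtract Eq.~\ref{eq:lower} at $\theta$:
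\begin{equation}
\big[G(\theta+k+\beta v)-G(\theta+k)\big]-\big[G(\theta+\beta v)-G(\theta)\big]
\le(q_\beta-p(\theta))\cdot k+M\norm k^2+o(\beta^2).
\end{equation}
Evaluate both brackets by Lemma \ref{lem:integral}, divide by $\beta^2\varepsilon>0$, and use Eq.~\ref{eq:split}. We obtain
\begin{equation}
\label{eq:key}
g_\beta(\theta)\cdot u\le\int_0^1\phi_\beta(t)\,dt+M\varepsilon\norm u^2+o(1),
\qquad
\phi_\beta(t):=a\cdot u+c\cdot\frac{Y(\theta+t\beta v)-Y(\theta+t\beta v-\beta\varepsilon u)}{\beta\varepsilon}.
\end{equation}
The functions $\phi_\beta$ are measurable by Lemma \ref{lem:integral}.
By calmness, for small $\beta$ they are bounded by $\abs{a\cdot u}+K\norm c\,(2\norm v+\varepsilon\norm u)/\varepsilon$.

{\bf Step 4: passage to the limit.}
Calmness and the differentiability of $\ell$ give
\[
J(\theta+z)=J(\theta)+a\cdot z+c\cdot\left(Y(\theta+z)-y^0\right)+o(\norm z).
\]
Therefore, for fixed $t$ and $\varepsilon$,
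\[
\phi_\beta(t)=\frac{J(\theta+t\beta v)-J(\theta+t\beta v-\beta\varepsilon u)}{\beta\varepsilon}+o(1).
\]
This quotient is the one in Eq.~\ref{eq:mp} with $\lambda=\abs\beta\varepsilon$,
where $z=tv/\varepsilon-u$ if $\beta>0$ and $z=-tv/\varepsilon$ if $\beta<0$.
Hence $\limsup_{\beta\to0}\phi_\beta(t)\le J^\diamond(\theta;u)$ for every $t$.

Suppose that $g_{\beta_j}(\theta)\to g$ with $\beta_j\to0$.
The reverse Fatou lemma, applied to Eq.~\ref{eq:key}, gives $g\cdot u\le J^\diamond(\theta;u)+M\varepsilon\norm u^2$.
Since $\varepsilon$ and $u$ are arbitrary, $g\in\partial^\diamond J(\theta)$.

If $J$ is G\^ateaux differentiable at $\theta$, then $J^\diamond(\theta;u)=\frac{\partial J}{\partial\theta}(\theta)\cdot u$.
The bounded family $g_\beta(\theta)$ then has the gradient as its only limit point, which proves the first consequence.
If $J$ is Lipschitz near $\theta$, then $J^\diamond(\theta;u)$ is at most Clarke's derivative
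\[
J^\circ(\theta;u):=\limsup_{\theta'\to\theta,\ \lambda\downarrow0}\frac{J(\theta'+\lambda u)-J(\theta')}\lambda ,
\]
which is the support function of $\partial J(\theta)$. This proves the second.
\end{proof}

For Theorem \ref{thm:ae} we use Alexandrov's theorem \citep[section 6.4]{EG92}:
a finite convex function on an open convex subset of $\R^d$ has a second-order expansion at almost every point.

\begin{proof}[Proof of Theorem \ref{thm:ae}]
We write $G_U$ to show the dependence on the basin. Suppose that $G_U$ has a second-order expansion at $\theta$.
By Lemma \ref{lem:taylor}, $p$ is differentiable at $\theta$.
So the free fixed point is calm, $Y$ is differentiable, and so is $J=\ell(\cdot,Y(\cdot))$.
Theorem \ref{thm:pointwise} then gives Eq.~\ref{eq:formula}.
It is thus enough to produce the expansion, a property that involves neither the cost nor the tie-breaking.

For a fixed basin, $G_U$ is locally concave up to a quadratic term.
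Alexandrov's theorem gives the expansion almost everywhere, which proves the last assertion of the theorem.

To treat all local minima at once, let $\mathcal B$ be the countable family of nonempty sets $S\cap B$,
where $B$ is a closed ball with rational center and radius.
Let $N$ be the set of parameters $\theta$ for which one of the following holds:
\begin{enumerate}
\item for some $V\in\mathcal B$, the function $G_V$ has no second-order expansion at $\theta$;
\item for some $V,V'\in\mathcal B$, the closed set $\{G_V=G_{V'}\}$ contains $\theta$ but does not have Lebesgue density one at $\theta$.
\end{enumerate}
By Alexandrov's theorem and the Lebesgue density theorem, $N$ is a null set.

Let $\theta\notin N$ and let $s^*$ be a local minimum of $E(\theta,\cdot)$.
Choose a neighborhood $V\in\mathcal B$ of $s^*$ on which $s^*$ is a minimizer.
Let $U\subset V$ be any compact neighborhood of $s^*$ in $S$, and choose $V'\in\mathcal B$ with $s^*\in V'\subset U$. Then
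\begin{equation}
\label{eq:sandwich}
G_V\le G_U\le G_{V'},\qquad\text{with equality at }\theta .
\end{equation}
The expansions of $G_V$ and $G_{V'}$ at $\theta$ differ by a polynomial in $z$ of degree at most two that vanishes at $0$.
This polynomial is $o(\norm z^2)$ along the set $\{z:G_V(\theta+z)=G_{V'}(\theta+z)\}$, which has density one at $0$.
Every unit vector is a limit of $z_j/\norm{z_j}$ with $z_j\to0$ in such a set.
So the linear part of the polynomial vanishes, and then so does its quadratic part.
The two expansions are thus equal, and by Eq.~\ref{eq:sandwich} they are also an expansion of $G_U$.
\end{proof}

\section{Reformulation of a Finite Nudge as a Shift of the Biases (Proposition \ref{prop:finite})}
\label{app:finite}

When $p$ is Lipschitz, Step 2 above can be made exact by linearizing the cost at the nudged output.

\begin{proof}[Proof of Proposition \ref{prop:finite}]
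Let $K>0$ be a Lipschitz constant of $p$ on $\Omega$.
By Eqs.~\ref{eq:upper} and \ref{eq:lower}, $G$ is differentiable on $\Omega$ with gradient $p$.
In particular $p$, $Y$ and $J$ do not depend on the tie-breaking there.
Choose $r>0$ such that the closed $2r$-neighborhood of $Q$ lies in $\Omega$, and work in a ball that contains this neighborhood.
Let $\Lambda>0$ bound the first and second derivatives of $\ell$ on the product of this ball with the convex hull of $y(U)$.
Let $B>0$ bound $2\norm P$ on the product of the ball with $U$.
All constants below are uniform in $\theta\in Q$ and in the choice of minimizers.

Fix $\theta\in Q$ and $0<\abs\beta\le r/\Lambda$. This time put
\[
y^\beta=y(s^\beta_\theta),\quad a=\frac{\partial\ell}{\partial\theta}(\theta,y^\beta),\quad
c=\frac{\partial\ell}{\partial y}(\theta,y^\beta),\quad v=(0,-c),\quad\theta_t=\theta+t\beta v .
\]
Let $D=\norm{P(\theta_1,s^\beta_\theta)-p(\theta_1)}$, so that $\norm{y^\beta-Y(\theta_1)}\le D\le B$.
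From $F(\theta,\beta,s_\theta^\beta)\le F(\theta,\beta,s^0_{\theta_1})$ we get
\[
E(\theta_1,s^\beta_\theta)-G(\theta_1)
\le\beta\left(\ell(\theta,Y(\theta_1))-\ell(\theta,y^\beta)-c\cdot(Y(\theta_1)-y^\beta)\right)
\le\frac{\abs\beta\Lambda}2D^2 .
\]
Put $\gamma=\min\{1/(2M),\,r/B\}$. If $D>0$, then Eq.~\ref{eq:stability} at $\theta_1$, with $t=\gamma D$, gives
$D\le\frac D2+\frac{\abs\beta\Lambda}{2\gamma}D$.
This is impossible when $\abs\beta<\gamma/\Lambda$. For such $\beta$ we have $D=0$, and so
\begin{equation}
\label{eq:shift}
y^\beta=Y(\theta_1),\qquad g_\beta(\theta)=a+\frac{p(\theta_1)-p(\theta)}\beta .
\end{equation}

Let $u$ be a unit vector. Since $p$ is the gradient of $G$, Eq.~\ref{eq:shift} and Lemma \ref{lem:integral} give
\[
g_\beta(\theta)\cdot u=\lim_{\lambda\downarrow0}\int_0^1\left(a\cdot u+c\cdot\frac{Y(\theta_t+\lambda u)-Y(\theta_t)}\lambda\right)dt .
\]
The segment from $(\theta_t,Y(\theta_t))$ to $(\theta_t+\lambda u,Y(\theta_t+\lambda u))$ has length $O(\lambda)$.
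It lies within $O(\abs\beta+\lambda)$ of the point $(\theta,Y(\theta_1))$, where the gradient of $\ell$ is $(a,c)$.
So the integrand, which is bounded, equals
\[
\frac{J(\theta_t+\lambda u)-J(\theta_t)}\lambda+O(\abs\beta+\lambda).
\]
By the reverse Fatou lemma,
\[
g_\beta(\theta)\cdot u\le\sup_{0\le t\le1}J^\circ(\theta_t;u)+O(\abs\beta)
\le\sup_{\zeta\in\partial_{\Lambda\abs\beta}J(\theta)}\zeta\cdot u+O(\abs\beta).
\]
This holds uniformly over unit vectors $u$, and $\partial_{\Lambda\abs\beta}J(\theta)$ is compact and convex. The distance bound follows by separation.
The last assertion of the proposition follows because $\partial J$ is upper semicontinuous with compact convex values \citep[section 2.1]{Clarke83}.
\end{proof}

\section{Stochastic Framework}
\label{app:stochastic}

We now allow noise in both the state and the parameter.
Fix a basin $U$ and a Borel probability measure $\mu$ on it.
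At temperature $T>0$, the state $s_\theta^\beta$ in Eq.~\ref{eq:estimate} is drawn from the Boltzmann distribution,
whose density with respect to $\mu$ is proportional to $e^{-F(\theta,\beta,s)/T}$.
At $T=0$ it is a minimizer, as before.
Let $J_T(\theta)$ be the expected cost of $s_\theta^0$. For a standard Gaussian vector $\xi$ in $\R^d$ and $\sigma>0$, define
\begin{equation}
\widetilde J_{T,\sigma}(\theta):=\E\left[J_T(\theta+\sigma\xi)\right].
\end{equation}

For fixed $T>0$, the limit $\beta\to0$ is treated in Appendix C of \citet{SB17}.
Without parameter noise, no error bound can be uniform in $T$.
Indeed, for one spin $y=\pm1$ with $\mu$ uniform, $E=-by$ and $C=y$, we have $J_T(b)=\tanh(b/T)$.
Its derivative at $0$ is $1/T$, while $\abs{g_\beta}\le2/\abs\beta$.

\begin{theo}[Stochastic version]
\label{thm:stochastic}
Suppose that the cost $\ell=\ell(y)$ is $\Lambda$-Lipschitz on $y(U)$, that $y(U)\subset\R^m$ lies in a ball of radius $R$,
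and that $\sup_{s\in U}\norm{\frac{\partial E_0}{\partial w}(w,s)}$ grows at most polynomially in $w$.
Then $\widetilde J_{T,\sigma}$ is smooth, and for all $T\ge0$, $\sigma>0$, $\beta\ne0$ and $\theta\in\R^d$,
\begin{equation}
\label{eq:bias}
\norm{\E\left[g_\beta(\theta+\sigma\xi)\right]-\frac{\partial\widetilde J_{T,\sigma}}{\partial\theta}(\theta)}
\le\frac{\Lambda^2R\sqrt{m+1}}{2\sigma^2}\,\abs\beta .
\end{equation}
The expectation is over $\xi$, which is the same in both phases, and over the states.
\end{theo}

Define the free energy and the surrogate objective by
\[
G_T(\theta,\beta):=-T\ln\int e^{-F(\theta,\beta,s)/T}d\mu(s),\qquad
G_0(\theta,\beta):=\min_{s\in U}F(\theta,\beta,s),\qquad
\Delta_{T,\beta}:=\frac{G_T(\cdot,\beta)-G_T(\cdot,0)}\beta .
\]
The theorem is a consequence of the following estimate.

\begin{lem}
\label{lem:stochastic}
Under the hypotheses of Theorem \ref{thm:stochastic}, for every unit vector $u\in\R^d$,
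\begin{equation}
\label{eq:L1}
\E\Big[\abs{u\cdot\xi}\,\abs{(\Delta_{T,\beta}-J_T)(\theta+\sigma\xi)}\Big]\le\frac{\Lambda^2R\sqrt{m+1}}{2\sigma}\,\abs\beta .
\end{equation}
\end{lem}

\begin{proof}
{\bf Positive temperature.}
Let $\langle\cdot\rangle$ denote the Boltzmann average at $(\theta,\beta)$.
Let $Z(\theta,\beta):=\langle y\rangle-\bar y$, where $\bar y$ is the center of the ball containing $y(U)$. Then $\norm Z\le R$.
Differentiation under the integral sign gives
\[
\frac{\partial G_T}{\partial\beta}=\langle\ell\rangle,\qquad
\frac{\partial^2G_T}{\partial\beta^2}=-\frac{\operatorname{Var}(\ell)}T,\qquad
\operatorname{div}_bZ=\frac1T\sum_{i=1}^m\operatorname{Var}(y_i).
\]
A variance is half the mean squared difference of two independent copies.
Hence $\operatorname{Var}(\ell)\le\Lambda^2\sum_i\operatorname{Var}(y_i)$, and Taylor's formula in $\beta$ yields
\begin{equation}
\label{eq:div}
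\abs{\Delta_{T,\beta}(\theta)-J_T(\theta)}\le\Lambda^2\abs\beta\int_0^1(1-t)\operatorname{div}_bZ(\theta,t\beta)\,dt .
\end{equation}
Let $\xi_b$ and $u_b$ be the $b$-components of $\xi$ and $u$. Gaussian integration by parts in $\xi_b$ gives
\[
\E\big[\abs{u\cdot\xi}\operatorname{div}_bZ(\theta+\sigma\xi,t\beta)\big]
=\frac1\sigma\,\E\Big[\operatorname{sign}(u\cdot\xi)\,\big((u\cdot\xi)\,\xi_b-u_b\big)\cdot Z(\theta+\sigma\xi,t\beta)\Big].
\]
For each coordinate $i$ we have $\E\left[((u\cdot\xi)\xi_i-u_i)^2\right]=1+u_i^2$.
By the Cauchy--Schwarz inequality, the right-hand side is therefore at most $R\sqrt{m+1}/\sigma$.
Together with Eq.~\ref{eq:div} and $\int_0^1(1-t)\,dt=\frac12$, this proves Eq.~\ref{eq:L1} for every $T>0$ and every $\mu$.

{\bf Zero temperature.}
The statement at $T=0$ does not involve $\mu$, so we may choose it.
The set $\{(\theta,\beta,\lambda):G_0(\theta,\beta)<\lambda\}$ is the union over $s\in U$ of the open sets $\{F(\theta,\beta,s)<\lambda\}$.
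By Lindel\"of's theorem, countably many of them cover it.
So there is a countable set $U_0\subset U$ such that $G_0=\inf_{s\in U_0}F(\cdot,\cdot,s)$.
Let $\mu$ give positive mass to each point of $U_0$.
Then $G_0\le G_T\le F(\cdot,\cdot,s)-T\ln\mu(\{s\})$ for all $s\in U_0$.
Hence $G_T\to G_0$ and $\Delta_{T,\beta}\to\Delta_{0,\beta}$ pointwise as $T\to0$.

Consider a parameter $\theta$ at which the locally Lipschitz function $G=G_0(\cdot,0)$ is differentiable. Almost every parameter is of this kind.
By Eq.~\ref{eq:upper}, all minimizers of $E(\theta,\cdot)$ have the same output $-\frac{\partial G}{\partial b}(\theta)$.
In particular $J_0$ is Lebesgue measurable.
By compactness and lower semicontinuity, the limit points of $s_\theta^\tau$ as $\tau\to0$ are such minimizers,
so $\ell(y(s^\tau_\theta))\to J_0(\theta)$. Since
\[
\tau\,\ell(y(s^\tau_\theta))\le G_0(\theta,\tau)-G_0(\theta,0)\le\tau J_0(\theta),
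\]
the function $G_0(\theta,\cdot)$ is differentiable at $0$, with derivative $J_0(\theta)$.
When concave functions converge pointwise, their derivatives converge at each point where the limit is differentiable.
Applied to $G_T(\theta,\cdot)$, this gives $J_T(\theta)\to J_0(\theta)$.
Fatou's lemma now extends Eq.~\ref{eq:L1} to $T=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stochastic}]
For $T>0$, the gradient of $G_T(\cdot,\beta)$ is $\langle\frac{\partial F}{\partial\theta}\rangle$.
For $T=0$, the function $G_0(\cdot,\beta)$ is locally Lipschitz, and $F(\cdot,\beta,s^\beta_\theta)$ touches it from above at $\theta$.
So its gradient, where it exists, is $\frac{\partial F}{\partial\theta}(\theta,\beta,s_\theta^\beta)$.
In both cases the mean of $g_\beta$ over the states equals the gradient of $\Delta_{T,\beta}$ almost everywhere,
and this gradient grows at most polynomially. Gaussian integration by parts gives
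\[
u\cdot\E\left[g_\beta(\theta+\sigma\xi)\right]=\frac1\sigma\,\E\left[(u\cdot\xi)\,\Delta_{T,\beta}(\theta+\sigma\xi)\right].
\]
The function $J_T$ is bounded and measurable. Its Gaussian convolution is therefore smooth, and
\[
u\cdot\frac{\partial\widetilde J_{T,\sigma}}{\partial\theta}(\theta)=\frac1\sigma\,\E\left[(u\cdot\xi)\,J_T(\theta+\sigma\xi)\right].
\]
Subtract the two identities, apply Lemma \ref{lem:stochastic}, and maximize over unit vectors $u$.
\end{proof}

Finally, we show that the order $\abs\beta/\sigma^2$ in Eq.~\ref{eq:bias} is attained, using a variant of Example 1 of \citet{Kwon24}.
Take $U=[-1,1]$, $E=-by$, $C=y^2/2$ and $T=0$.
Then $J_0(b)=1/2$ for $b\neq0$, so $\widetilde J_{0,\sigma}$ is constant.
For $\beta>0$ and $b\ne0$,
\[
g_\beta(b)=\frac{\operatorname{sign}(b)}\beta\max\left\{1-\frac{\abs b}\beta,\,0\right\},\qquad g_{-\beta}(b)=0 .
\]
The function $g_\beta$ is odd and $\int b\,g_\beta(b)\,db=\beta/3$.
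Expanding the Gaussian density centered at $\theta=\sigma$, we find
\[
\E\left[g_\beta(\sigma+\sigma\xi)\right]=\frac\beta{3\sqrt{2\pi e}\,\sigma^2}+O\left(\frac{\beta^3}{\sigma^4}\right).
\]
The symmetric update $\frac12(g_\beta+g_{-\beta})$ has exactly half of this error.
So, in contrast with the smooth nondegenerate case, symmetric nudging does not improve the order in $\beta$.

\end{document}
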